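\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A short proof of the $1.25$ power law in the critical levels model
with moderate input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avalanches in critical mean-field networks typically have sizes that follow a
power law with exponent $1.5$. Das and Levina showed that in a simple neuronal
model, the levels model, moderate external input lowers the exponent to
$1.25$. Here we give a short, self-contained proof of their theorem. Counting
the neurons that stay silent shows that the cascades before and after the
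input are two runs of the same ballot problem. This gives an exact formula for
the avalanche size distribution, and the power law is the limit of one Riemann
sum. The proof also yields a sharper statement. For $N$ neurons, $N+1$ energy
levels and input strength $0<\phi\le1$, an avalanche has size $k$ with
probability asymptotic to
$2^{-7/4}\pi^{-1}\Gamma(1/4)\sqrt{\phi}\,k^{-5/4}(1-k/N)^{-3/4}$, provided that
$\phi^2k(1-k/N)\to\infty$.
\end{abstract}

\section{Introduction}

Activity in cortical tissue spreads in bursts, called \emph{neuronal
avalanches}, whose sizes were found to follow a power law with exponent near
$1.5$~\cite{BP}. Models of self-organized criticality~\cite{BTW} produce power
laws under the assumption that nothing enters the system while an avalanche is
running. Das and Levina~\cite{DL} weakened this assumption. In their levels
model an avalanche attracts external input in proportion to its size, and
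their main theorem states that the exponent then becomes $1.25$. This is close
to the value measured in monkeys performing a task~\cite{Yu}.

Without input, the size distribution of the model was computed by Denker and
Rodrigues~\cite{DR} from an identity equivalent to Cayley's formula. The proof
in~\cite{DL} continues in this direction. It finds the law of the cascade
caused by the input through a bijection with labeled trees, the enumeration of
trees by root degree, and an auxiliary measure on configurations. It then sums
over the size of the first cascade, using three asymptotic lemmas, the
Euler--Maclaurin formula, and separate estimates on three ranges of
integration. We know of no other proof of the theorem. Quadir, Jafri and
Yadav~\cite{QJY} studied the driven model numerically. Recently Sornette,
Lippiello and Petrillo~\cite{SLP} obtained the exponent $1.25$ for one
critical branching process feeding another, by scaling and by generating
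functions. Their population is unlimited, so this explains the exponent but
does not give the estimate for a network of $N$ neurons.

From~\cite{DL} we keep the idea of conditioning on the size of the first
cascade, and the Gaussian factor in our sum is the one found there. The
simplification has two sources. First, the neurons that survive a cascade are
again uniformly distributed on a smaller set of levels. One formula therefore
describes both cascades, and it follows from the ballot theorem of
Tak\'acs~\cite{T1,T2}, whose short classical proof we include. No trees and no
auxiliary measure are needed. Second, we multiply the two laws before
approximating either of them. The product obeys one bound over the whole range
of summation, so a single passage to the limit is enough. The only outside
results used for the main theorem are Stirling's formula and dominated
convergence.

\section{Model}

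\subsection{The levels model}

The \emph{levels model} (LM) has $N$ neurons whose energy levels
$E_1,\dots,E_N$ are independent and uniform on $\{1,\dots,M\}$. A neuron that
reaches level $M$ fires and lifts the others by one level, and no neuron fires
twice. After $i$ firings, the neurons that have reached the threshold are
those with $E_j\ge M-i$. Hence the size of the cascade is
\begin{equation}\label{eq:A}
A=\min\bigl\{i\ge0:\ \#\{j:E_j\ge M-i\}\le i\bigr\}.
\end{equation}
The neurons with $E_j<M-A$ do not fire, and we call them \emph{silent}. As in
the theorem of~\cite{DL}, we take the critical value $M=N+1$.

\subsection{Moderate input}

Let $0<\phi\le1$ and $r_m=\lceil\phi m\rceil$. If $A=m$, we pick $r_m$ silent
neurons uniformly at random (all of them if there are fewer) and replace their
initial levels by $M$. The \emph{avalanche size} $S$ is the value
of~\eqref{eq:A} for the modified configuration. In the notation of~\cite{DL},
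$P(S=k)$ is $P^{E,\mathrm{med}}_\phi(A_{N,p}=k)$ with $p=1/(N+1)$.

\section{Results and interpretation}

\subsection{The power law in LM}

The theorem of Das and Levina~\cite[Theorem 6.7]{DL} assumes
$\phi>(\log k)^{-1/2}$ and $N\ge k^2$. It states that, as $k\to\infty$, the
quantity $k^{5/4}P(S=k)$ is asymptotically bounded above and below by positive
constants $D_1$ and $D_2$ that depend on $\phi$. We prove
(Theorem~\ref{thm:main}) that whenever $\phi^2k(1-k/N)\to\infty$,
\begin{equation}\label{eq:main}
P(S=k)\;\sim\;c\,\sqrt{\phi}\;k^{-5/4}\Bigl(1-\frac kN\Bigr)^{-3/4},
\qquad c=\frac{\Gamma(1/4)}{2^{7/4}\pi}\approx0.343 .
\end{equation}
Here $\sim$ means that the ratio tends to $1$, and $\phi$ may vary with $k$
and $N$. Under their assumptions we have $k/N\to0$ and
$\phi^2k(1-k/N)\ge(k-1)/\log k\to\infty$. So~\eqref{eq:main} contains their
theorem, with $D_1=D_2=c\sqrt\phi$.

The following picture for $k\ll N$ may guide the reader through the proof. The
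first cascade has size $m$ with probability of order $m^{-3/2}$. Its $\phi m$
inputs bring the total to $k$ with probability of order $\phi m\,k^{-3/2}$,
until a Gaussian cutoff sets in at $\phi m\approx\sqrt k$. The sum of
$\phi\,m^{-1/2}k^{-3/2}$ up to this cutoff has order $\sqrt\phi\,k^{-5/4}$.

\subsection{Finite size effects and weak input}

In the range of~\eqref{eq:main}, the size of the network enters only through
the factor $(1-k/N)^{-3/4}$. For fixed $\phi$ the pure power law therefore
holds whenever $k\to\infty$ and $k/N\to0$.

Some lower bound on $\phi$ is needed. For $2\le k\le N/2$, the term $m=1$ of
the exact formula~\eqref{eq:exact} below is already of order $k^{-3/2}$, while
the right side of~\eqref{eq:main} is of order $(\phi^2k)^{1/4}k^{-3/2}$.
Thus~\eqref{eq:main} fails in this range when $\phi^2k\to0$. This agrees with
the onset of the $1.25$ law near $k=\phi^{-2}$, which was located in~\cite{DL}
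by a rough calculation and by simulations.

\section{Conclusion}

The $1.25$ law in the critical LM comes from two successive ballot problems.
The same argument covers the version of the model described in the main text
of~\cite{DL}, which has a binomial number of inputs and $M=N$ levels
(Theorem~\ref{thm:variants}). It says nothing about avalanche durations, or
about the branching network model of~\cite{DL}, where input keeps arriving for
as long as there is activity.

\section{Appendix}

Sections~\ref{sec:silent} and~\ref{sec:input} contain the whole proof
of~\eqref{eq:main}. We write $C$ for an absolute constant that may change from
line to line, and
\[
b_j=\frac{j^je^{-j}}{j!}\quad(j\ge1),\qquad b_0=1 .
\]
By Stirling's formula $b_j\sim(2\pi j)^{-1/2}$. In particular $b_j\sqrt j$
lies between two positive constants for all $j\ge1$.

\subsection{The silent neurons}\label{sec:silent}

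\begin{definition}
For a finite family of neurons with levels in $\{1,2,\dots\}$, let $L(h)$ be
the number of neurons with level at most $h$, and let
$H=\max\{h\ge0: L(h)\ge h\}$.
\end{definition}

We always have $L(H)=H$, since $H\le L(H)\le L(H+1)<H+1$. In LM the condition
in~\eqref{eq:A} reads $L(N-i)\ge N-i$. Hence $A=N-H$, and the silent neurons
are the $H$ neurons on the lowest $H$ levels.

\begin{lem}[Ballot theorem]\label{lem:ballot}
Let $t\ge1$, and let $a\le t$ neurons have independent uniform levels in
$\{1,\dots,t\}$. Then $P(H=0)=1-a/t$.
\end{lem}

\begin{proof}
The cases $a=0$ and $a=t$ are clear, and they cover $t=1$. If $0<a<t$, then
$H<t$, so deleting the neurons on level $t$ does not change $H$. Given their
number $X\le t-1$, the remaining neurons are independent and uniform on
$\{1,\dots,t-1\}$. By induction on $t$,
$P(H=0)=1-\mathbb E[X]/(t-1)=1-a/t$.
\end{proof}

\begin{thm}\label{thm:cascade}
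Let $1\le r\le t\le n$, and let $n-r$ neurons have independent uniform levels
in $\{1,\dots,n\}$. Then
\begin{equation}\label{eq:cascade}
P(H=n-t)=\frac rt\;\frac{b_t\,b_{n-t}}{b_n}\;
\prod_{i=0}^{r-1}\frac{1-i/t}{1-i/n}.
\end{equation}
Given $H=h$ and the set of neurons on the lowest $h$ levels, the levels of
these neurons are independent and uniform on $\{1,\dots,h\}$.
\end{thm}

\begin{proof}
Put $h=n-t$. We have $H=h$ if and only if exactly $h$ neurons lie on the
lowest $h$ levels and the other $t-r$ neurons, shifted down by $h$, form a
family with $H=0$. This does not restrict where in $\{1,\dots,h\}$ the former
lie, which proves the last claim. By Lemma~\ref{lem:ballot},
\[
P(H=h)=\binom{n-r}{h}\Bigl(\frac hn\Bigr)^{h}\Bigl(\frac tn\Bigr)^{t-r}\,\frac rt .
\]
Now use $j^{j-r}e^{-j}/(j-r)!=b_j\prod_{i=0}^{r-1}(1-i/j)$ for $j=t$ and
$j=n$.
\end{proof}

\begin{remark}
The distribution~\eqref{eq:cascade} is known. It is a case of Consul's
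quasi-binomial law~\cite{Consul}, it occurs for random
mappings~\cite{Burtin}, and for $r=1$ it is the critical avalanche
distribution of~\cite{DR}.
\end{remark}

\subsection{The avalanche size with moderate input}\label{sec:input}

Let $1\le k<N$. For integers $m,r\ge1$ with $m+r\le k$ define
\[
W(m,r)=\frac{k\,b_{k-m}}{(k-m)\,b_k}\;\prod_{i=0}^{r-1}(1-z_i),
\qquad z_i=\frac{i\,(N-k)}{(k-m)(N-m-i)} .
\]
Here $1-z_i\in(0,1]$ is the $i$-th factor of the product in~\eqref{eq:cascade}
for $n=N-m$ and $t=k-m$. If $m+r>k$, set $W(m,r)=0$.

\begin{thm}\label{thm:exact}
For $1\le k<N$ and $0<\phi\le1$,
\begin{equation}\label{eq:exact}
P(S=k)=\frac{b_k\,b_{N-k}}{k\,b_{N+1}}\;
\sum_{m\ge1}\frac{b_{m+1}}{m+1}\;r_m\,W(m,r_m).
\end{equation}
\end{thm}

\begin{proof}
Theorem~\ref{thm:cascade} with $(n,r,t)=(N+1,1,m+1)$ gives
\begin{equation}\label{eq:first}
P(A=m)=\frac{b_{m+1}}{m+1}\;\frac{b_{N-m}}{b_{N+1}} .
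\end{equation}
Suppose $A=m$. The input can only decrease $L$, so the new value $N-S$ of $H$
is at most $N-m$. It is therefore determined by the neurons that remain on the
lowest $N-m$ levels: it is the value of $H$ for the family of silent neurons
that were not picked.

If $m=0$, then $S=0$. If $m+r_m>k$, this family has fewer than $N-k$ members,
so $S>k$. Otherwise it has $N-m-r_m$ members, which are independent and
uniform on $\{1,\dots,N-m\}$ by the last claim of Theorem~\ref{thm:cascade}.
So $P(S=k\mid A=m)$ is given by~\eqref{eq:cascade} with
$(n,r,t)=(N-m,r_m,k-m)$. Multiply by~\eqref{eq:first}, cancel $b_{N-m}$, and
sum over $m$.
\end{proof}

\noindent\textbf{\underline{Asymptotics}}

\medskip
All limits are now taken along a sequence of triples $(N,k,\phi)$ with
\begin{equation}\label{eq:regime}
0<\phi\le1,\qquad 1\le k<N,\qquad \phi^2k\,(1-k/N)\to\infty .
\end{equation}
Put $\ell=\sqrt{kN/(N-k)}$. The last condition says that
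$\phi k/\ell\to\infty$. It also forces $k$, $N-k$ and
$\phi\ell\ge\phi\sqrt k$ to tend to infinity.

\begin{lem}\label{lem:W}
Assume~\eqref{eq:regime}.
\begin{enumerate}
\item[\textbf{i.}] If $1\le r\le m$, $m/k\to0$ and $r/\ell\to x\in(0,\infty)$,
then $W(m,r)\to e^{-x^2/2}$.
\item[\textbf{ii.}] From some point of the sequence on,
$W(m,r)\le Ce^{-r/\ell}$ for all $m\ge1$ and $r\ge\phi m/2$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $m+r\le k$. Put $u=k/(k-m)$ and $y=r(r-1)/(2\ell^2)$, so that
\[
z_i=\frac{i}{\ell^2}\cdot u\cdot\frac{N}{N-m-i},
\qquad \sum_{i=0}^{r-1}\frac{i}{\ell^2}=y .
\]

\textbf{i.} The factor before the product in $W$ tends to $1$. Uniformly in
$i<r$ we have $z_i=(1+o(1))\,i/\ell^2$. Hence $\max_i z_i\to0$ and
$\sum_i z_i\to x^2/2$, so the product tends to $e^{-x^2/2}$.

\textbf{ii.} The factor before the product is at most $Cu^{3/2}$, and
$1-z_i\le e^{-ui/\ell^2}$. Thus
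\begin{equation}\label{eq:Wbound}
W(m,r)\le C\,u^{3/2}e^{-uy}.
\end{equation}
If $m\le k/2$, then $1\le u\le2$. If $m>k/2$, then
$r/\ell\ge\phi k/(4\ell)\to\infty$, so eventually $y\ge3/2$, and then
$u^{3/2}e^{-uy}$ is decreasing in $u\ge1$. In both cases $W(m,r)\le Ce^{-y}$.
Finally
$y\ge\frac12\bigl(\frac{r-1}{\ell}\bigr)^2\ge\frac{r-1}{\ell}-\frac12
\ge\frac r\ell-\frac32$.
\end{proof}

\begin{thm}\label{thm:main}
In LM with $M=N+1$ and moderate input, along any sequence
satisfying~\eqref{eq:regime},
\[
P(S=k)\;\sim\;\frac{\Gamma(1/4)}{2^{7/4}\pi}\,\sqrt\phi\;k^{-5/4}
\Bigl(1-\frac kN\Bigr)^{-3/4}.
\]
\end{thm}

\begin{proof}
Write $w_m=W(m,r_m)$ and $\delta=\phi/\ell\to0$. For $x>0$ define the step
function
\[
f(x)=\delta^{-1/2}\,b_{m+1}\,w_m,\qquad m=\lceil x/\delta\rceil .
\]
We have $|r_m-\phi(m+1)|\le1$ and $\sum_m b_{m+1}/(m+1)<\infty$, and
$w_m\le C$ by Lemma~\ref{lem:W}. So the sum in~\eqref{eq:exact} equals
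\begin{equation}\label{eq:riemann}
\phi\sum_{m\ge1}b_{m+1}w_m+O(1)
\;=\;\sqrt{\phi\ell}\int_0^\infty f(x)\,dx+O(1).
\end{equation}
For fixed $x$ we have $m\sim x\ell/\phi$, hence $m\to\infty$, $m/k\to0$ and
$r_m/\ell\to x$. For every $x$ we have $m\ge x/\delta$ and
$x\ell\le r_m\le m$. The two parts of Lemma~\ref{lem:W} now give
\[
f(x)\to\frac{e^{-x^2/2}}{\sqrt{2\pi x}},\qquad
0\le f(x)\le\frac{Ce^{-x}}{\sqrt x}.
\]
By dominated convergence and the substitution $s=x^2/2$, the integral
in~\eqref{eq:riemann} tends to $2^{-3/4}\Gamma(1/4)/\sqrt{2\pi}$. The term
$O(1)$ is negligible because $\phi\ell\to\infty$. By Stirling's formula the
factor before the sum in~\eqref{eq:exact} is asymptotic to
$\ell/(\sqrt{2\pi}\,k^2)$. Therefore
\[
P(S=k)\sim\frac{\Gamma(1/4)}{2^{7/4}\pi}\,\sqrt\phi\;\ell^{3/2}k^{-2},
\]
and $\ell^{3/2}=k^{3/4}(1-k/N)^{-3/4}$.
\end{proof}

\begin{remark}
The computation in the arXiv version of~\cite{DL} ends with
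$e^{-1}\int_{\phi^2/2}^\infty s^{-3/4}e^{-s}\,ds$ where we have $\Gamma(1/4)$.
The difference has two causes. Neither affects the statement of their theorem,
which leaves the constants unspecified.
\begin{enumerate}
\item[\textbf{i.}] The conditional law in their Theorem 6.3 is shifted by one
level. For example, $P(S=2\mid A=1)=(1-\frac1{N-1})^{N-2}$ tends to $e^{-1}$,
whereas the formula given there tends to $e^{-2}$.
\item[\textbf{ii.}] After their change of variables, the lower limit of
integration is asymptotic to $\phi^2/(2\log^2k)$, which tends to $0$.
\end{enumerate}
\end{remark}

\subsection{Binomial input and $N$ levels}

This section is not needed for Theorem~\ref{thm:main}. It treats the two
points in which the main text of~\cite{DL} differs from the setting of their
theorem. We use Chernoff's bound: a binomial variable with mean $\mu$ is at
most $\mu/2$ with probability at most $e^{-\mu/8}$.

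\begin{thm}\label{thm:variants}
Under~\eqref{eq:regime}, the relation~\eqref{eq:main} remains true after
either or both of the following changes.
\begin{enumerate}
\item[\textbf{i.}] When $A=m$, the number of inputs is an independent binomial
variable $R$ with law $B(m,\phi)$, instead of $r_m$.
\item[\textbf{ii.}] The number of levels is $M=N$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{i.} Condition on $R$ in the proof of Theorem~\ref{thm:exact}.
By~\eqref{eq:first}, the event $\{A=k,R=0\}$ adds $O(1)$ to the sum
in~\eqref{eq:exact}. The quantity $r_mW(m,r_m)$ is replaced by
\[
\mathbb E[R\,W(m,R);\,R\ge1]=\phi m\,w_m,\qquad w_m:=\mathbb E[W(m,R')],
\]
where $R'-1$ has law $B(m-1,\phi)$. The proof of Theorem~\ref{thm:main}
applies once we show, for $m=\lceil x/\delta\rceil$, that $w_m\to e^{-x^2/2}$
for fixed $x$, and that eventually $w_m\le Ce^{-x/16}$ for all $x$.

For fixed $x$, the variable $R'$ has mean $\phi m+O(1)$ and variance at most
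$\phi m\sim x\ell$, so $R'/\ell\to x$ in probability. Also $W(m,R')$ is
bounded, by~\eqref{eq:Wbound}. The limit follows from part i of
Lemma~\ref{lem:W}.

For the bound, note that $\phi m\ge x\ell\ge x$. On the event
$R'\ge\phi m/2$, part ii of Lemma~\ref{lem:W} gives $W(m,R')\le Ce^{-x/2}$.
The complement has probability at most $Ce^{-\phi m/8}$. On it we may assume
$m<k$, and~\eqref{eq:Wbound} gives
$W(m,R')\le Cu^{3/2}\le Ce^{\phi m/16}$. Indeed, either $u\le2$, or $m>k/2$
and then eventually $u\le k\le(\phi m)^2$. Hence $w_m\le Ce^{-x/16}$.

\textbf{ii.} After raising all levels by one, the model with $M=N$ is the
model with $M=N+1$ conditioned on level $1$ being initially empty. This event
has probability $(1+1/N)^{-N}$. In the model with $M=N+1$, condition on $A=m$,
on $r$ inputs, and on $S=k$. By Theorem~\ref{thm:cascade}, the initial levels
of the $r$ picked neurons are uniform on $\{1,\dots,N-m\}$, those of the $N-k$
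neurons that never fire are uniform on $\{1,\dots,N-k\}$, and all these levels
are independent. Every other neuron starts above level $1$. By Bayes' rule,
passing to $M=N$ multiplies the probability of this outcome by
\[
\Bigl(1+\frac1N\Bigr)^{N}\Bigl(1-\frac1{N-k}\Bigr)^{N-k}
\Bigl(1-\frac1{N-m}\Bigr)^{r}.
\]
This factor is at most $e$, and it tends to $1$ when $r\le m$ and $m/k\to0$.
Absorbing it into $W(m,r)$ preserves Lemma~\ref{lem:W} and~\eqref{eq:Wbound},
which are the only properties of $W$ used in passing to the limit.
\end{proof}

\end{document}
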